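\documentclass[reqno]{amsart}
\usepackage{amssymb,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\I}{\mathrm i}
\newcommand{\E}{\mathrm e}
\newcommand{\D}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vv}{\mathbf v}

\begin{document}

\title[Identification of GSB process from its marginal distribution]{Identification and parameter estimation of GSB process: An approach based on the marginal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of a Gaussian Split-BREAK (GSB) model is determined by the distribution of a single observation. For a linear process, this distribution does not change when the coefficients are permuted. For a Split--MA process with positive coefficients, we prove that it determines the innovation variance, the critical value, the order, and all the coefficients in their time order. When zero coefficients are allowed in finite order, only the placement of the runs of positive coefficients is lost. Uniqueness also holds in infinite order, for positive, summable and eventually non-increasing coefficients. Hence it holds for stationary GSB processes with a positive first coefficient. In finite order, the one-dimensional empirical characteristic function gives a strongly consistent and asymptotically normal estimator of all parameters.
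\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Time series in which only some shocks have a lasting effect have been modelled in several ways since \citet{ES} proposed the STOPBREAK process. \citet{GM} separate permanent from transitory shocks by a threshold on their size. In the Split-BREAK process of \citet{S11,S15}, the effect of a shock is decided by the size of the preceding one; see \citet{J22} for a later development. \citet{SMJ} studied the \emph{Gaussian Split-BREAK (GSB) process} through the characteristic functions (CFs) of its increments, which form the \emph{Split--MA$(p)$ process}. Following \citet{KY}, they match the CF of $\ell$ consecutive observations to the empirical characteristic function (ECF), and they take $\ell\ge p+1$ to identify the parameters.

Here we ask what can be identified when $\ell=1$, that is, from a histogram of the series. For a Gaussian linear process, one obtains only the variance. For a given non-Gaussian innovation law with all moments, the theorem of \citet{Mar} yields the moduli of the coefficients, but their order is necessarily lost. A marginal law can of course identify a parameter of a non-linear model, as the mean does for $\eps_t+\psi\eps_{t-1}^2$ \citep[Section 6.4]{AFP}. We know of no earlier result, however, that recovers from it an arbitrarily long ordered sequence of moving-average coefficients. The one-dimensional CF given by \citet{SMJ} is symmetric in the coefficients, which suggests that their order is lost for the Split--MA process too. That formula overlooks a dependence between neighbouring terms. We show that this dependence makes the entire model recoverable, even with infinitely many coefficients.

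Section \ref{sec:2} defines the processes and expresses the CF as a product of $2\times2$ matrices. Section \ref{sec:3} determines exactly which models of finite order share a marginal law (Theorem \ref{thm:finite}). The proof uses an algebraic independence argument in the manner of \citet{Ost}, followed by polynomial factorization, a tool also used for string reconstruction by \citet{Ach}. Section \ref{sec:4} treats infinite order (Theorem \ref{thm:infinite}) and the stationary GSB process. There the coefficients are read from the complex zeros of the CF through a continued fraction, an idea suggested by the inverse spectral theory of Jacobi matrices \citep{GS}. The ECF estimator with $\ell=1$ is studied in Section \ref{sec:5}, and Section \ref{sec:6} lists what remains open.

\section{GSB and Split--MA processes. Definition and characteristic function}\label{sec:2}

\begin{definition}
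Let $(\eps_t)_{t\in\mathbb Z}$ be i.i.d. $\mathcal N(0,\sigma^2)$, $\sigma>0$. For a critical value $c>0$, put $\theta_t=I(\eps_{t-1}^2\le c)$ and $q_t=1-\theta_t$. Given a summable sequence $\alpha=(\alpha_j)_{j\ge1}$ of non-negative numbers, the \emph{Split--MA process} and its \emph{companion} are
\[
X_t=\eps_t-\sum_{j\ge1}\alpha_j\theta_{t-j}\eps_{t-j},\qquad
X_t^*=\eps_t+\sum_{j\ge1}\alpha_jq_{t-j}\eps_{t-j}.
\]
Their order is $p=\sup\{j:\alpha_j>0\}\le\infty$.
\end{definition}

For finite $p$, the GSB$(p)$ process is defined by $Y_t-\sum_{j\le p}\alpha_jY_{t-j}=X_t$. Suppose that $\sum\alpha_j<1$, and write $A(x)=1-\sum\alpha_jx^j$ and $1/A(x)=1+\sum_{j\ge1}\psi_jx^j$. Substituting $\theta_t=1-q_t$, we find that the stationary solution is
\begin{equation}\label{eq:Y}
Y_t=\eps_t+\sum_{j\ge1}\psi_jq_{t-j}\eps_{t-j},
\end{equation}
a companion process of infinite order. We therefore treat $X_t$ and $X_t^*$ together. All theorems below hold for both kinds. When two models are compared, they are of the same kind, and the quantities of the second carry a tilde.

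Set $a_j=\sigma\alpha_j$, $r=\sqrt c/\sigma$ and $\xi_j=\eps_{t-j}/\sigma$. Let $D=[-r,r]$ for $X_t$, and $D=\R\setminus[-r,r]$ for $X_t^*$. A sign $\pm$ refers to these two cases, and $\phi$ is the standard normal density. Put
\[
b=P\{\xi_0\in D\},\qquad I_j=I(\xi_j\in D),\qquad S_k=\sum_{j\ge k}a_j\xi_jI_{j+1}.
\]
Note that $b\in(0,1)$ and $\D b/\D r\ne0$. We shall use the even entire functions
\[
g(v)=\E^{-v^2/2},\qquad s(v)=\int_D\E^{\I vx}\phi(x)\,\D x,\qquad d(v)=s(v)-bg(v),
\]
and
\[
h_j(u)=b\big(g(a_ju)-1\big),\qquad z_j(u)=s(a_ju)-b,\qquad
M_j=\begin{pmatrix}1&h_j\\1&z_j\end{pmatrix}.
\]
Thus $\det M_j=d(a_ju)$. Vectors carry the maximum norm and matrices the induced norm.

\begin{theorem}\label{thm:cf}
The limits $\vv_k=(F_k,G_k)^\top:=\lim_{n}M_k\cdots M_n(1,1)^\top$ exist locally uniformly in $\C$, and
\begin{equation}\label{eq:plane}
\|\vv_k(u)\|\le\exp\Big(\tfrac12|u|^2\sum_{j\ge k}a_j^2\Big).
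\end{equation}
The CF of $X_t$ is $\varphi(u)=\E^{-\sigma^2u^2/2}F_1(u)$.
\end{theorem}

\begin{proof}
Since $D$ is symmetric and $|\cos w-1|\le\cosh|w|-1$, both $|h_j|$ and $|z_j|$ are at most $\E^{a_j^2|u|^2/2}-1$. Hence $\|M_j\|\le\E^{a_j^2|u|^2/2}$, and $M_n(1,1)^\top=(1,1)^\top+O(a_n^2)$ locally uniformly. This gives the convergence and \eqref{eq:plane}.

For real $u$, we claim that $F_k=E(\E^{\I uS_k})$ and $G_k=b^{-1}E(I_k\E^{\I uS_k})$. The variable $\xi_k$ is independent of $(S_{k+1},I_{k+1})$. Integrating it out shows that these expectations satisfy
\begin{equation}\label{eq:rec}
F_k=F_{k+1}+h_kG_{k+1},\qquad G_k=F_{k+1}+z_kG_{k+1}.
\end{equation}
The claim follows in finite order, and then in general by dominated convergence. Finally, $S_1$ is symmetric and independent of $\eps_t$.
\end{proof}

\begin{remark}
For $p=2$ we obtain $F_1=1+h_1+h_2+h_1z_2$, whereas Eq.~(3.5) of \citet{SMJ} gives $(1+h_1)(1+h_2)$. Its derivation factorizes an expectation over the variables $\eta_j=\xi_jI_{j+1}$, which are uncorrelated but dependent. Indeed, for $D=[-r,r]$ one has $E\eta_j^2=b$, $E\eta_j^4=3b$ and $E(\eta_j^2\eta_{j+1}^2)=b(b-2r\phi(r))$. The fourth cumulant of $X_t$ is therefore
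\[
3b\Big[(1-b)\sum a_j^4-4r\phi(r)\sum a_j^2a_{j+1}^2\Big].
\]
The product formula misses the second sum. For example, the kurtosis is smaller than $3$ when $p=2$, $\alpha_1=\alpha_2=1/2$ and $c=\sigma^2$.
\end{remark}

\section{Identification of Split--MA$(p)$ process}\label{sec:3}

We first show that the functions $z_j$ may be treated as indeterminates. Let
\[
\Sigma=\{u:\re u\ge0,\ \re u^2\ge-3\},\qquad \Sigma_+=\{u\in\Sigma:\arg u\ge\pi/8\},
\]
and let $\Gamma_0$ be the ray $\arg u=\pi/8$. Throughout, $y=\im u$, so that $y\asymp|u|$ in $\Sigma_+$. Write $z_{a,r}(u)=s(au)-b$ to display the dependence on $r$.

The function $g(au)$ is bounded in $\Sigma$. Repeated integration by parts over $[-r,r]$ therefore gives
\begin{equation}\label{eq:omega}
z_{a,r}(u)=\E^{-\I rau}\omega_{a,r}(u),
\end{equation}
where $\omega_{a,r}$ has, as $u\to\infty$ in $\Sigma_+$, the asymptotic series
\[
\hat\omega_{a,r}=\pm\sum_{k\ge0}\phi^{(k)}(-r)\Big(\frac{\I}{au}\Big)^{k+1}.
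\]

\begin{lemma}\label{lem:formal}
The formal series $\hat\omega_{a,r}$, $a,r>0$, are algebraically independent over $\C(u)$.
\end{lemma}

\begin{proof}
Take finitely many distinct pairs $(a_i,r_i)$. The identity $\phi^{(k+1)}(x)=-x\phi^{(k)}(x)-k\phi^{(k-1)}(x)$ shows that their series satisfy
\[
\hat\omega_i'=p_i\hat\omega_i+\kappa_i,\qquad p_i=\I r_ia_i-a_i^2u,\qquad \kappa_i=\pm\I a_i\phi(r_i)\ne0.
\]
The polynomials $p_i$ are distinct. Suppose that a non-zero polynomial $R$ over $\C(u)$, in variables $x_i$, vanishes at $(\hat\omega_i)$. Choose $R$ so that its leading monomial $x^e$ in the graded lexicographic order is minimal and has coefficient $1$. Extend $\D/\D u$ to a derivation $\partial$ by $\partial x_i=p_ix_i+\kappa_i$. Then $\partial R-(\sum e_ip_i)R$ also vanishes at $(\hat\omega_i)$ and contains only smaller monomials, so it is zero.

Fix $i$ with $e_i>0$. For $j\ne i$, the coefficient $f$ of $x^ex_j/x_i$ in $R$ satisfies $f'=(p_i-p_j)f$. Hence $f=0$, because the logarithmic derivative of a non-zero rational function vanishes at infinity. Consequently, the coefficient $f$ of $x^e/x_i$ satisfies $f'-p_if=-e_i\kappa_i$. A rational solution of this equation has no poles, and a comparison of degrees excludes polynomial solutions. This is a contradiction.
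\end{proof}

Let $\mathcal E$ be the ring spanned over $\C$ by the functions $u^k\E^{\lambda u^2+\I\mu u}$, with $k=0,1,\dots$ and $\lambda,\mu\in\R$. It contains every $h_j$.

\begin{lemma}\label{lem:indep}
Let $R$ be a non-zero polynomial over $\mathcal E$, evaluated at the functions $z_{a_i,r_i}$ of finitely many distinct pairs. For some real $\lambda,\mu$, the function $\E^{-\lambda u^2-\I\mu u}R$ has on $\Gamma_0$ a non-zero asymptotic series $\hat R$, which is a polynomial in $u$ and the $\hat\omega_{a_i,r_i}$. In particular, the functions $z_{a,r}$ are algebraically independent over $\mathcal E$.
\end{lemma}

\begin{proof}
Substitute \eqref{eq:omega} and collect equal exponentials. This gives $R=\sum\E^{\lambda u^2+\I\mu u}R_{\lambda,\mu}$, where the $R_{\lambda,\mu}$ are polynomials in $u$ and the $\omega_{a_i,r_i}$. They are not all zero, since distinct monomials in the $z$'s give distinct monomials in the $\omega$'s. Among the non-zero ones, take the largest $\lambda$ and then the smallest $\mu$. The asymptotic series of this $R_{\lambda,\mu}$ is non-zero by Lemma \ref{lem:formal}, and the other terms are exponentially smaller on $\Gamma_0$.
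\end{proof}

A \emph{run} of $\alpha$ is a maximal string of consecutive positive coefficients, regarded as an ordered tuple.

\begin{theorem}\label{thm:finite}
Let $\alpha$ and $\tilde\alpha$ be non-zero sequences of finite order. Then $X_t$ and $\tilde X_t$ have the same distribution if and only if $\sigma=\tilde\sigma$, $c=\tilde c$, and the two sequences have the same runs, counted with multiplicity. In particular, among models with $\alpha_1,\dots,\alpha_p>0$, the distribution of $X_t$ determines $p$, $(\alpha_1,\dots,\alpha_p)$, $c$ and $\sigma$.
\end{theorem}

\begin{proof}
If $a_j=0$, then $M_j=(1,1)^\top(1,0)$. Thus $F_1=\prod_BF_B$, with one factor for each run $B$, and sufficiency follows. If the entries of $B$ are numbered $1,\dots,n$, multiplying out the matrices gives
\begin{equation}\label{eq:subsets}
F_B=\sum_{J\subset\{1,\dots,n\}}\ \prod_{j\in J,\ j-1\notin J}h_j\prod_{j\in J,\ j-1\in J}z_j.
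\end{equation}

Suppose that $\varphi=\tilde\varphi$. By Lemma \ref{lem:indep}, this is an identity of polynomials over $\mathcal E$ in the variables $z_{a,r}$. We may therefore replace all these variables by one indeterminate $x$. If $P_B(x)$ is the image of $F_B$, then
\begin{equation}\label{eq:prod}
\E^{-\sigma^2u^2/2}\prod_BP_B(x)=\E^{-\tilde\sigma^2u^2/2}\prod_{\tilde B}\tilde P_{\tilde B}(x).
\end{equation}
The polynomial $P_B$ has degree $n-1$. Its leading coefficient is $h_1$ for $n\ge2$, and $1+h_1$ for $n=1$. Both have finite non-zero limits as $u\to+\infty$, so $\sigma=\tilde\sigma$. If some run has length at least two, a variable $z_{a,r}$ occurs in $\varphi$. It must then occur in $\tilde\varphi$, and so $r=\tilde r$ and $b=\tilde b$ in this case.

Expand the coefficients in powers of $\tau=-u^2/2$. As $h_j=ba_j^2\tau+O(\tau^2)$, only intervals $J$ contribute to the linear term, and
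\begin{equation}\label{eq:linear}
P_B(x)=1+b\tau\sum_{k=1}^n(a_1^2+\dots+a_k^2)\,x^{n-k}+O(\tau^2).
\end{equation}
For $n\ge2$, the polynomial $x^{n-1}P_B(1/x)$ satisfies Eisenstein's criterion at the prime $\tau$ of $\C[[\tau]]$. Hence $P_B$ is irreducible over $\C((\tau))$. By unique factorization in \eqref{eq:prod}, the runs of length at least two can be paired so that $P_B=\kappa(\tau)\tilde P_{\tilde B}$. Paired runs have the same length $n$, and setting $x=0$ shows that $\kappa=1+O(\tau)$. The coefficients of $\tau x^{n-k}$ now give $a_k=\tilde a_k$ for $k<n$. In particular the leading coefficients agree, so $\kappa=1$, and then $a_n=\tilde a_n$.

After these factors are cancelled, only runs of length one remain:
\[
\prod_{j=1}^m\big(1-b+b\E^{a_j^2\tau}\big)=\prod_{j=1}^{\tilde m}\big(1-\tilde b+\tilde b\E^{\tilde a_j^2\tau}\big).
\]
The leading terms as $\tau\to-\infty$ and $\tau\to+\infty$ give $(1-b)^m=(1-\tilde b)^{\tilde m}$ and $b^m=\tilde b^{\tilde m}$. If $m<\tilde m$, then both $\tilde b>b$ and $1-\tilde b>1-b$, which is impossible. By symmetry $m=\tilde m$, and $b=\tilde b$ if $m\ge1$. Since $\alpha\ne0$, we have $r=\tilde r$ in every case. The second term as $\tau\to-\infty$ gives $\min a_j=\min\tilde a_j$. Cancelling the corresponding factor and repeating completes the proof.
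\end{proof}

\section{Identification of Split--MA$(\infty)$ and stationary GSB processes}\label{sec:4}

Let $\mathcal A$ be the class of positive summable sequences which are non-increasing from some index $k_0$ on. The first $k_0$ terms may be in any order. For $\alpha\in\mathcal A$ the CF is no longer a polynomial in the $z_j$, and Lemma \ref{lem:indep} does not apply to it. We shall show that two models with the same CF have the same coefficients from some index on, and then return to Theorem \ref{thm:finite}.

\subsection{Growth of the characteristic function}

Put $\Lambda_k=r\sum_{j\ge k}a_j$. There is a constant $C$ with $\|M_j\|\le\E^{Cra_j|u|}$ for all $j$ and all $u\in\Sigma$. For $a_j|u|\le1$ this follows from the proof of Theorem \ref{thm:cf}. For $a_j|u|>1$ it follows from $\|M_j\|=O(\E^{ra_j|u|})$, which holds uniformly in $j$. Thus, for any summable $\alpha$,
\begin{equation}\label{eq:sector}
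\|\vv_k(u)\|\le\E^{C\Lambda_k|u|},\qquad u\in\Sigma.
\end{equation}
From now on $\alpha\in\mathcal A$. For fixed $j$ and $u\to\infty$ in $\Sigma_+$, we have $h_j=O(1)$ and $|z_j|=\E^{(ra_j+o(1))y}$. Use this for $k\le j<n$, apply \eqref{eq:sector} to $\vv_n$, and let $n\to\infty$. Together with \eqref{eq:rec}, this gives
\begin{equation}\label{eq:upper}
\|\vv_k\|\le\E^{(\Lambda_k+o(1))y},\qquad |F_k|\le\E^{(\Lambda_{k+1}+o(1))y}\qquad\text{in }\Sigma_+.
\end{equation}
We need to know that the first bound is attained, despite possible cancellation in the infinite product. This takes three lemmas.

\begin{lemma}\label{lem:real}
For $k\ge k_0$, the norm $\|\vv_k(u)\|$ does not decay exponentially as $u\to+\infty$.
\end{lemma}

\begin{proof}
Let $n>k$, $U=1/(4a_n)$ and $u\in[U,2U]$. For $j\ge n$ we have $a_ju\le1/2$, and $h_j,z_j$ are real and of modulus at most $a_j^2u^2/2\le1/8$. If $|G_{j+1}|\le2F_{j+1}$, then \eqref{eq:rec} gives $F_j\ge(1-a_j^2u^2)F_{j+1}\ge\E^{-a_ju}F_{j+1}$ and $|G_j|\le2F_j$. Starting from $(1,1)^\top$ and passing to the limit, we get $F_n(u)\ge\exp(-u\sum_{j\ge n}a_j)$.

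For $k\le j<n$ we use $\|M_j^{-1}\|\le3/|d(a_ju)|$. With $H(V)=V^{-2}\int_V^{2V}\log(3/|d(v)|)\,\D v$, it follows that
\begin{equation}\label{eq:average}
\frac1{U^2}\int_U^{2U}\log\|\vv_k(u)\|\,\D u\ge-2\sum_{j\ge n}a_j-\sum_{k\le j<n}a_jH(a_jU).
\end{equation}
In the last sum $a_jU\ge1/4$. The function $H$ is finite and continuous on $[1/4,\infty)$, since $d$ is entire and not identically zero. Integration by parts gives $vd(v)=\pm2\phi(r)\sin rv+o(1)$ as $\re v\to+\infty$, uniformly for $|\im v|\le1$. This relation may therefore be differentiated on the real axis. So the large real zeros of $d$ are simple, one near each multiple of $\pi/r$, and $|vd(v)|$ is at least a constant times the distance to them. Hence $H(V)=O(V^{-1}\log V)$.

By dominated convergence, the right side of \eqref{eq:average} tends to $0$ as $n\to\infty$. Exponential decay would keep the left side below a negative constant.
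\end{proof}

The next lemma is a weighted variant of the sampling theorems of Cartwright and of Duffin and Schaeffer \citep[see][Chapter 10]{Boas}.

\begin{lemma}\label{lem:sampling}
Let $\mathcal T\subset\R$ meet every interval of length $\rho$, and put $\gamma=1/(36\rho)$. Let $f$ be entire, with $|f(w)|\le\E^{\gamma|w|}$ on $\C$ and $\log|f(t)|\le C|t|^{1/2}$ on $\R$. If $\log|f(t)|\le o(|t|^{1/2})$ as $|t|\to\infty$ in $\mathcal T$, then the same holds in $\R$.
\end{lemma}

\begin{proof}
For $0<\beta,\eta\le\gamma$ and $\im w\ge0$, let $\Phi(w)=\beta(1-\I w)^{1/2}+\eta(1-\I w)^{2/3}$. Then $|\Phi'|\le2\gamma$ and $2\re\Phi(w)\ge\beta|w|^{1/2}+\eta|w|^{2/3}$. Hence $K=\sup_\R|f\E^{-\Phi}|$ is finite.

By the Phragm\'en--Lindel\"of theorem, a function of exponential type at most $\gamma$ in the upper half-plane, bounded by $K$ on $\R$, is bounded by $K\E^{\gamma\im w}$ \citep[Theorem 6.2.4]{Boas}. Applied to $f(w)\E^{-\Phi(w)}$ and to $\overline{f(\bar w)}\E^{-\Phi(w)}$, it gives
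\[
|f(w)|\le K\E^{\re\Phi(t)+3\gamma|w-t|},\qquad t\in\R,\ w\in\C.
\]
Given $t$, take $t'\in\mathcal T$ with $|t'-t|\le\rho$. Schwarz's lemma in the disc $|w-t|\le12\rho$ yields $|f(t)-f(t')|\le(\E/6)K\E^{\re\Phi(t)}$. Therefore
\[
K\le\frac K2+\E\sup_{t\in\mathcal T}|f(t)|\E^{-\beta|t|^{1/2}/2}.
\]
The supremum is finite and does not depend on $\eta$. Letting $\eta\to0$, we obtain $\log|f(t)|\le\beta|t|^{1/2}+O(1)$ on $\R$, and $\beta$ is arbitrarily small.
\end{proof}

Put $m_k=F_k/G_k$. Where the ratios are defined, \eqref{eq:rec} becomes
\begin{equation}\label{eq:cfrac}
F_1=(h_1+m_2)G_2,\qquad G_k=(z_k+m_{k+1})G_{k+1},\qquad m_k=\frac{h_k+m_{k+1}}{z_k+m_{k+1}}.
\end{equation}
Call a sequence $u\to\infty$ in $\Sigma_+$ \emph{extremal} if $|G_2(u)|=\E^{(\Lambda_2+o(1))y}$ along it. By \eqref{eq:upper}, the relation $z_kG_{k+1}=G_k-F_{k+1}$ and induction, every extremal sequence satisfies
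\begin{equation}\label{eq:extremal}
|G_k|=\E^{(\Lambda_k+o(1))y},\qquad |m_k|\le\E^{(-ra_k+o(1))y},\qquad k\ge2.
\end{equation}
A subset of $(0,\infty)$ has \emph{bounded gaps} if it meets every subinterval of some fixed length.

\begin{lemma}\label{lem:extremal}
Let $\Gamma=\Gamma_0$, or let $\Gamma=\{(1+\I)\sqrt t:t\in\mathcal T\}$, where $\mathcal T$ has bounded gaps. Then $\Gamma$ contains an extremal sequence.
\end{lemma}

\begin{proof}
We first claim that $\limsup_\Gamma y^{-1}\log\|\vv_k\|>0$ for every large $k$. Otherwise $\|\vv_k\|\le\E^{o(y)}$ on a whole ray $\arg u=\beta$, with $\beta=\pi/8$ or $\beta=\pi/4$. In the second case this follows from Lemma \ref{lem:sampling} and the set $\mathcal T\cup(-\mathcal T)$. Indeed, $F_k$ and $G_k$ are entire functions of $w=u^2/(2\I)$, their moduli are even on the real $w$-axis, and for large $k$ the required bounds are given by \eqref{eq:plane} and \eqref{eq:sector}.

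Now $G_{k+1}=(G_k-F_k)/(z_k-h_k)$ decays exponentially on this ray, and $F_{k+1}=F_k-h_kG_{k+1}$ has modulus at most $\E^{o(y)}$. Repeating the argument, we see that $G_{k+2}$ also decays exponentially there. The same holds on the conjugate ray. By \eqref{eq:sector} and the Phragm\'en--Lindel\"of theorem, $\E^{\eta u}G_{k+1}$ and $\E^{\eta u}G_{k+2}$ are bounded in $|\arg u|\le\beta$ for some $\eta>0$. Since $F_{k+2}=G_{k+1}-z_{k+1}G_{k+2}$, the vector $\vv_{k+2}$ decays exponentially on the positive real axis. This contradicts Lemma \ref{lem:real}, and the claim is proved.

For a large $k$, take a sequence in $\Gamma$ with $\|\vv_k\|\ge\E^{\eta y}$, $\eta>0$. If $\Lambda_n<\eta$, then $\|\vv_k\|/\|\vv_n\|\to\infty$ by \eqref{eq:upper}. Pass to a subsequence on which all the ratios $\|\vv_j\|/\|\vv_{j+1}\|$, $k\le j<n$, converge in $[0,\infty]$. Let $j$ be the first index with an infinite limit. Then $\|\vv_j\|\to\infty$ and $F_j=O(\|\vv_{j+1}\|)=o(\|\vv_j\|)$, so $|G_j|\to\infty$ and $m_j\to0$. Going backwards in \eqref{eq:cfrac}, we find $G_2\sim z_2\cdots z_{j-1}G_j$. Hence $\limsup_\Gamma y^{-1}\log|G_2|\ge\Lambda_2-\Lambda_k$. It remains to let $k\to\infty$.
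\end{proof}

\subsection{Recovering the coefficients from the zeros}

\begin{theorem}\label{thm:infinite}
Let $\alpha\in\mathcal A$. Let $\tilde\alpha$ either belong to $\mathcal A$ or have finitely many non-zero terms, possibly none. If $X_t$ and $\tilde X_t$ have the same distribution, then $\sigma=\tilde\sigma$, $c=\tilde c$, and $\alpha_j=\tilde\alpha_j$ for every $j$.
\end{theorem}

\begin{proof}
We use twice the uniform recurrence of rotations: for a point $\chi$ of a finite-dimensional torus and an open set $O$, the set $\{n\ge1:\chi^n\in O\}$ is empty or has bounded gaps.

\smallskip
\emph{Step 1: the variance.} On $\Gamma_0$ we have $h_1\to-b$. By \eqref{eq:upper}, \eqref{eq:cfrac}, \eqref{eq:extremal} and Lemma \ref{lem:extremal},
\begin{equation}\label{eq:type}
\limsup_{\Gamma_0}y^{-1}\log|F_1|=\Lambda_2>0.
\end{equation}
Since $F_1=\E^{(\sigma^2-\tilde\sigma^2)u^2/2}\tilde F_1$ and $\tilde F_1$ satisfies \eqref{eq:sector}, this forces $\sigma\ge\tilde\sigma$. So $\tilde S_1$ is distributed as $S_1$ plus an independent, possibly degenerate, normal variable.

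The law of $S_1$ has no atoms. Indeed, given all the $I_j$, the $\xi_j$ are independent with continuous laws, and almost surely some $I_{j+1}$ equals $1$. In finite order, $\tilde S_1$ would have an atom at $0$. Hence $\tilde\alpha\in\mathcal A$. By symmetry $\sigma=\tilde\sigma$, so $F_1=\tilde F_1$, and \eqref{eq:type} gives $\Lambda_2=\tilde\Lambda_2$.

\smallskip
\emph{Step 2: the first coefficient.} Put
\[
u_n=(1+\I)\sqrt{2\pi n}/a_1,\qquad \chi_j=\E^{-2\pi\I a_j^2/a_1^2},\qquad \tilde\chi_j=\E^{-2\pi\I\tilde a_j^2/a_1^2}.
\]
Then $g(a_ju_n)=\chi_j^n$ and $g(\tilde a_ju_n)=\tilde\chi_j^n$. In particular $h_1(u_n)=0$, so that $|F_1(u_n)|=|F_2(u_n)|\le\E^{(\Lambda_3+o(1))y}$.

If $\tilde a_1<a_1$, then $\tilde\chi_1\ne1$, and $\tilde h_1(u_n)$ stays away from zero on a set of $n$ with bounded gaps. These points contain a sequence which is extremal for the second model. Along it $|\tilde F_1(u_n)|=\E^{(\Lambda_2+o(1))y}$, a contradiction. By symmetry, $a_1=\tilde a_1$.

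\smallskip
\emph{Step 3: common zeros.} Let $N\subset\mathbb N$ have bounded gaps. We claim that, along a subsequence of $N$, the function $F_1$ has zeros $w_n$ which are extremal for both models and satisfy
\[
\delta_n:=(u_n^2-w_n^2)/2\to0.
\]
Choose the subsequence so that $(u_n)$ is extremal for the first model. The discs $|u-u_n|\le1/|u_n|$ lie in $\Sigma_+$ for large $n$. By Cauchy's estimate, the bounds \eqref{eq:upper} hold for the derivatives on the discs of half this radius. Differentiating $F_1=\tilde F_1$ gives
\[
F_2'(u_n)-ba_1^2u_nG_2(u_n)=\tilde F_2'(u_n)-\tilde ba_1^2u_n\tilde G_2(u_n).
\]
As $\Lambda_3,\tilde\Lambda_3<\Lambda_2$, the sequence $(u_n)$ is extremal for the second model too.

Fix $0<\eta<ra_2$. On the disc $|u-u_n|\le\E^{-\eta\im u_n}$, the derivative bounds give $G_2(u)\sim G_2(u_n)$ and $\tilde G_2(u)\sim\tilde G_2(u_n)$ uniformly. On its boundary, $|h_1G_2|=\E^{(\Lambda_2-\eta+o(1))y}>|F_2|$. By Rouch\'e's theorem, $F_1=h_1G_2+F_2$ has a zero $w_n$ in this disc, which proves the claim.

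\smallskip
\emph{Step 4: expansion of the zeros.} At $w_n$ we have $h_1+m_2=0$. By \eqref{eq:cfrac}, for every $k\ge2$ the equation
\begin{equation}\label{eq:zero}
b(\E^{a_1^2\delta}-1)+T_2\circ\dots\circ T_k(m)=0,\qquad
T_j(m)=\zeta_j\,\frac{b(x_j\E^{a_j^2\delta}-1)+m}{1+\zeta_jm},
\end{equation}
holds for large $n$ with $\delta=\delta_n$, $x_j=\chi_j^n$, $\zeta_j=1/z_j(w_n)$ and $m=m_{k+1}(w_n)$. Here $\delta$, the $\zeta_j$ and $m$ all tend to zero.

Regard the $\zeta_j$ and $m$ as independent small variables, and the $x_j$ as points of the unit circle. By the implicit function theorem, \eqref{eq:zero} has a unique small solution $\delta=\Delta(x;\zeta,m)$. It is jointly continuous, and analytic in $(\zeta,m)$ on a polydisc independent of $x$. Its Taylor series has two properties.
\begin{itemize}
\item[(a)] A monomial containing $\zeta_j$ is divisible by $\zeta_2\cdots\zeta_j$, and one containing $m$ is divisible by $\zeta_2\cdots\zeta_k$. This is because the later variables disappear from \eqref{eq:zero} when some $\zeta_i=0$.
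\item[(b)] The coefficient of $\zeta_2\cdots\zeta_j$ is $(1-x_j)/a_1^2$. To see this, set the later variables to zero. Since $T_i'=\zeta_i(1+O(\|\zeta\|))$, implicit differentiation gives $\partial\Delta/\partial\zeta_j=\zeta_2\cdots\zeta_{j-1}\big((1-x_j)/a_1^2+O(\|\zeta\|)\big)$.
\end{itemize}
Give $\zeta_j$ the weight $ra_j$, and $\tilde\zeta_j$ the weight $\tilde r\tilde a_j$. A monomial of weight $\lambda$ has modulus $\E^{(-\lambda+o(1))y}$ at $w_n$. Fix $\lambda<\Lambda_2$, and take $k$ so large that $\zeta_2\cdots\zeta_k$ and $\tilde\zeta_2\cdots\tilde\zeta_k$ both have weight greater than $\lambda$. Let $\Pi_n$ be the finite sum of the terms of $\Delta(\chi^n;\zeta,0)$ of weight at most $\lambda$, and define $\tilde\Pi_n$ likewise. By (a), both approximate the same number $\delta_n$ with error $O(\E^{-\lambda'y})$, for some $\lambda'>\lambda$. Thus, for any choice of $N$ in Step 3,
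\begin{equation}\label{eq:diff}
\Pi_n-\tilde\Pi_n=O(\E^{-\lambda'y})\qquad\text{at }w_n.
\end{equation}

Now identify those variables $\zeta_j,\tilde\zeta_j$ which belong to the same pair $(a,r)$. We claim that $\Pi_n=\tilde\Pi_n$ as polynomials, for every $n\ge1$. The coefficients of the difference are continuous functions of $(\chi_j^n,\tilde\chi_j^n)_{j\le k}$. If they do not all vanish identically in $n$, let $\lambda_0\le\lambda$ be the least weight at which one of them does not.

By \eqref{eq:omega}, the monomials of weight $\lambda_0$ equal $\E^{\I\lambda_0u}$ times distinct monomials in the $1/\omega_{a,r}$. By Lemma \ref{lem:formal}, the asymptotic series of the latter are linearly independent over $\C$. Gaussian elimination therefore brings the terms of weight $\lambda_0$ to the form
\[
\E^{\I\lambda_0u}\sum_ic_i(n)f_i(u),\qquad f_i(u)\sim u^{\nu_i}\ \text{ in }\Sigma_+,\qquad \nu_1>\nu_2>\cdots,
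\]
where the $c_i$ are fixed linear combinations of the original coefficients. After discarding those that vanish identically, we have $c_1\not\equiv0$. For small $\eta>0$, the set $N=\{n:|c_1(n)|>\eta\}$ has bounded gaps. With this $N$ in Step 3, we obtain $|\Pi_n-\tilde\Pi_n|=\E^{(-\lambda_0+o(1))y}$ at $w_n$. This contradicts \eqref{eq:diff} and proves the claim.

\smallskip
\emph{Step 5: the tails agree.} Suppose that $a_j<a_1$, and that this value occurs for the first time at the index $j$. Apply Step 4 with $\lambda=r(a_2+\dots+a_j)$. By (b), the monomial $\zeta_2\cdots\zeta_j$ has the coefficient $(1-\chi_j)/a_1^2\ne0$ in $\Pi_1$. No other monomial of $\Pi_1$ merges with it when the variables are identified. Such a monomial would have degree $j-1$ and contain some $\zeta_i$ with $i\ge j$, so by (a) it would be $\zeta_2\cdots\zeta_j$ itself.

Hence $\tilde\Pi_1$ has a monomial of degree $j-1$ containing some $\tilde\zeta_l$ with $(\tilde a_l,\tilde r)=(a_j,r)$. Thus $r=\tilde r$, and $l\le j$ by (a). By symmetry, the two sequences take the same values below $a_1$, and each value first occurs at the same index in both. In the class $\mathcal A$ we have $a_j=\min_{i\le j}a_i<a_1$ for all large $j$. It follows that $a_j=\tilde a_j$ for all large $j$.

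\smallskip
\emph{Step 6: reduction to finite order.} Choose $k$ such that $a_j=\tilde a_j$ for $j>k$, and such that $a_{k+1}$ is smaller than all $a_j,\tilde a_j$ with $j\le k$. Then $\vv_{k+1}=\tilde\vv_{k+1}$, and so
\[
QF_{k+1}+PG_{k+1}=0,\qquad (Q,P):=(1,0)\big(M_1\cdots M_k-\tilde M_1\cdots\tilde M_k\big).
\]
Here $P$ and $Q$ are polynomials over $\mathcal E$ in functions $z_{a,r}$ with $a\ne a_{k+1}$. Along an extremal sequence in $\Gamma_0$, Eqs.~\eqref{eq:cfrac} and \eqref{eq:extremal} give $z_{k+1}m_{k+1}=-b+O(\E^{-\eta y})$ for some $\eta>0$. Therefore
\[
Pz_{k+1}=bQ\,\big(1+O(\E^{-\eta y})\big).
\]
If one of $P,Q$ is non-zero, then Lemma \ref{lem:indep} shows that both are. A comparison of moduli shows that the dominant exponentials on the two sides agree. Hence $\hat P\,\hat\omega_{a_{k+1},r}=b\hat Q$ with $\hat P\ne0$, contrary to Lemma \ref{lem:formal}. So $P=Q=0$. The two models truncated at order $k$ then have the same CF, and they coincide by Theorem \ref{thm:finite}.
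\end{proof}

\begin{corollary}
Among stationary GSB processes with $\alpha_1>0$ and $\sum\alpha_j<1$, the distribution of a single $Y_t$ determines $p$, $(\alpha_1,\dots,\alpha_p)$, $c$ and $\sigma$.
\end{corollary}

\begin{proof}
In \eqref{eq:Y} we have $\psi_j\ge\alpha_1^j>0$. The polynomial $A$ has a simple real zero $x_0>1$. Since $\alpha_1>0$, the triangle inequality shows that this is its only zero in $|x|\le x_0$. Hence $\psi_{j+1}/\psi_j\to1/x_0<1$, and $(\psi_j)\in\mathcal A$. Theorem \ref{thm:infinite}, for the companion process, identifies $c$, $\sigma$ and the series $1/A$.
\end{proof}

\begin{remark}
Taking $\tilde\alpha=0$ in Theorem \ref{thm:infinite} shows that $X_t$ is never Gaussian for $\alpha\in\mathcal A$. This does not conflict with the sufficient condition for Gaussianity in Theorem 3.7 of \citet{SMJ}. That condition implies $\alpha_j\ge Cj^{-1/4}$ with $C>0$, so no summable sequence satisfies it.
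\end{remark}

\section{Estimation of parameters by the one-dimensional ECF}\label{sec:5}

Let $p$ be finite and $\vartheta=(\alpha_1,\dots,\alpha_p,c,\sigma^2)\in(0,\infty)^{p+2}$. Asymptotic normality requires a rank condition in addition to identifiability, and \citet[Theorem 4.1]{SMJ} assume a condition of this kind. For a CF symmetric in the coefficients, it would fail whenever two of them coincide. Here it holds at every point.

\begin{theorem}\label{thm:rank}
For every $\vartheta\in(0,\infty)^{p+2}$, the $p+2$ components of $\nabla_\vartheta\varphi(u;\vartheta)$ are linearly independent functions of $u$.
\end{theorem}

\begin{proof}
We use the equivalent coordinates $(a_1,\dots,a_p,r,\sigma)$. Let a dot denote the derivative in a direction for which $\dot\varphi\equiv0$. Integration by parts gives $s'(v)=-vs(v)\pm2\phi(r)\sin rv$, and also $\partial z_j/\partial r=\pm2\phi(r)(\cos ra_ju-1)$. Hence
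\[
\dot z_j=-a_j\dot a_ju^2z_j+e_j,\qquad \dot h_j=\dot b\,\big(g(a_ju)-1\big)-ba_j\dot a_ju^2g(a_ju),
\]
where $e_j\in\mathcal E$ and $e_j=O(u^2)$ at the origin. With $F$ the polynomial \eqref{eq:subsets} for $n=p$, the equation $\dot\varphi=0$ reads
\begin{equation}\label{eq:tangent}
-\sigma\dot\sigma u^2F+\sum_j\dot h_j\frac{\partial F}{\partial h_j}+\sum_j\dot z_j\frac{\partial F}{\partial z_j}=0.
\end{equation}
By Lemma \ref{lem:indep}, it remains true when every $z_j$ is replaced by $x$.

Put $\kappa=\sigma\dot\sigma+\sum_{j\ge2}a_j\dot a_j$. The coefficient of $x^{p-1}$ gives $\dot h_1=\kappa u^2h_1$ if $p\ge2$, and $\dot h_1=\kappa u^2(1+h_1)$ if $p=1$. The functions $1$, $u^2$, $g(a_1u)$, $u^2g(a_1u)$ are linearly independent, so $\dot b=\dot a_1=\kappa=0$, and hence $\dot r=0$. This settles the case $p=1$.

For $p\ge2$, the last sum in \eqref{eq:tangent} is $O(u^4)$. As in \eqref{eq:linear}, the coefficient of $u^2$ gives
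\[
\sigma\dot\sigma+b\sum_{k=1}^p(a_1\dot a_1+\dots+a_k\dot a_k)\,x^{p-k}=0.
\]
Thus $\dot a_k=0$ for $k<p$, and $\sigma\dot\sigma+ba_p\dot a_p=0$. Also $\sigma\dot\sigma+a_p\dot a_p=\kappa=0$. Since $b\ne1$, we conclude that $\dot a_p=\dot\sigma=0$.
\end{proof}

Let $W$ be a probability density on $\R$ with all moments finite, for instance a Gaussian weight. Given $X_1,\dots,X_T$, put
\[
\varphi_T(u)=\frac1T\sum_{t=1}^T\cos uX_t,\qquad
Q_T(\vartheta)=\int_\R W(u)\big(\varphi(u;\vartheta)-\varphi_T(u)\big)^2\,\D u.
\]

\begin{theorem}
Let $\Theta\subset(0,\infty)^{p+2}$ be compact and contain the true value $\vartheta_0$, and let $\hat\vartheta_T$ be a measurable minimizer of $Q_T$ on $\Theta$. Then $\hat\vartheta_T\to\vartheta_0$ almost surely. If $\vartheta_0$ is an interior point, then
\[
\sqrt T\,(\hat\vartheta_T-\vartheta_0)\stackrel d\longrightarrow\mathcal N(0,\mathbf V^{-1}\boldsymbol\Omega\mathbf V^{-1}).
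\]
Here, with gradients taken at $\vartheta_0$,
\begin{gather*}
\mathbf V=\int W\,\nabla\varphi\,\nabla\varphi^\top\D u,\qquad \mathbf K(x)=\int W\cos(ux)\,\nabla\varphi\,\D u,\\
\boldsymbol\Omega=\sum_{|k|\le p+1}\mathrm{Cov}\big(\mathbf K(X_0),\mathbf K(X_k)\big).
\end{gather*}
\end{theorem}

\begin{proof}
Given Theorems \ref{thm:finite} and \ref{thm:rank}, the argument is the usual one \citep[cf.][]{KY}. Let $Q(\vartheta)=\int W(\varphi(u;\vartheta)-\varphi(u;\vartheta_0))^2\D u$. By the ergodic theorem and dominated convergence,
\[
\sup_\Theta|Q_T-Q|\le4\int W\,|\varphi_T(u)-\varphi(u;\vartheta_0)|\,\D u\to0\qquad\text{a.s.}
\]
Entire functions which agree on a real set of positive measure coincide. So the continuous function $Q$ vanishes only at $\vartheta_0$, by Theorem \ref{thm:finite}, and consistency follows. For the same reason, $\mathbf V$ is positive definite by Theorem \ref{thm:rank}.

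The derivatives of $\varphi$ in $\vartheta$ are bounded on $\R$ by polynomials in $|u|$, locally uniformly in $\vartheta$. Hence the Hessian of $Q_T$ tends to $2\mathbf V$ almost surely, uniformly on shrinking neighbourhoods of $\vartheta_0$. Further,
\[
\nabla Q_T(\vartheta_0)=-\frac2T\sum_{t=1}^T\big(\mathbf K(X_t)-E\,\mathbf K(X_t)\big).
\]
The summands are bounded, stationary and $(p+1)$-dependent, so $\sqrt T\,\nabla Q_T(\vartheta_0)$ converges in law to $\mathcal N(0,4\boldsymbol\Omega)$. A Taylor expansion of the equation $\nabla Q_T(\hat\vartheta_T)=0$ finishes the proof.
\end{proof}

\begin{remark}
The estimator needs a single integral for every $p$, in place of a cubature in dimension $p+1$. It is unchanged when the observations are shuffled. We make no claim of efficiency: $\mathbf V$ may be badly conditioned, and finite-sample performance is not studied here.
\end{remark}

\section{Conclusion}\label{sec:6}

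Each innovation of a Split--MA process acts both as a summand and as the switch of a neighbouring summand. As a result, the law of one observation records the time order of the coefficients. In finite order, Theorem \ref{thm:finite} describes exactly what this law determines. In infinite order, it determines the whole model within the class $\mathcal A$. Eventual monotonicity enters through Lemma \ref{lem:real} and the last lines of Step 5. We do not know whether Theorem \ref{thm:infinite} holds for all positive summable sequences, or whether the description by runs extends to infinite sequences with zeros.

\end{document}
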